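# Log-Concavity Characterizes Monotone Learning from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

A system that learns from comparisons should not penalize an alternative for winning one more of them. Noothigattu, Peters and Procaccia proved that maximum likelihood estimation in a random utility model has this monotonicity property if the link function is strictly monotonic, differentiable and log-concave. We determine exactly when the property holds: among all continuous links, maximum likelihood can be made monotone if and only if the link is log-concave. For every other link, an additional win can cost the top alternative its first place, however ties between maximizers are broken. Three alternatives suffice for this when the link is strictly increasing, and seven always do. We then extend the characterization to choices from menus of any size. For light-tailed noise, monotonicity on all menus holds precisely when the distribution function and the survival function of the noise are both log-concave.

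## 1 Introduction

In 1929, Zermelo [15] proposed to rank the players of a chess tournament by the strengths that make the observed results most likely. The same idea now turns human comparisons into scores in many applications. Anyone ranked in this way will expect that an extra victory does no harm.

For Zermelo's model, also known as the Bradley–Terry model, this follows from the first-order conditions [8]. Noothigattu, Peters and Procaccia [12] considered general models in which $x$ beats $y$ with probability $F(\beta_x-\beta_y)$. Their main result (Theorem 4.2) assumes that the link $F$ is strictly monotonic, log-concave and differentiable, and that the maximum likelihood estimates (MLEs) are unique. It says that adding comparisons $a\succ b$ then raises $a$ and lowers $b$, weakly, relative to every alternative.

Later work found further sufficient conditions. Fageot et al. proved monotonicity for generalized Bradley–Terry models with graded comparisons [6], and for linear versions with suitable embeddings [5]. The loss is convex in both cases. Bareilles et al. [2] obtained local guarantees without convexity, chiefly for the gap between the two compared alternatives. Holliday et al. [9] proved monotonicity of the Bradley–Terry rule behind direct preference optimization. They also found an exact threshold for Nash learning, which is not a likelihood method. To our knowledge, no earlier work identifies the monotone noise models, or studies this axiom for general random utility models of choice among more than two alternatives. We therefore ask:

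> *Exactly which random utility models give a monotone maximum likelihood estimator?*

### 1.1 Why Does the Answer Matter?

A log-concave link makes the probability of an upset decay at least exponentially in the utility gap. A designer who expects careless or unusual respondents may prefer a heavier tail, such as a Cauchy or Student link, and the theorem of [12] is silent about that choice. The designer might hope that log-concavity is an artifact of the proof, or that without it the winner, at least, is safe. Our results rule out both hopes.

The format of the data matters as well. Respondents are often asked for their favorite among several options. It turns out that a noise model can be monotone on pairs and still fail on such data.

### 1.2 Our Results

We consider three axioms.

- *Monotonicity:* Extra comparisons $a\succ b$ help $a$ and hurt $b$ relative to every alternative.
- *Winner monotonicity:* If $a$ is ranked first, then it is still first after extra comparisons $a\succ b$.
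- *Menu monotonicity:* Extra choices of $a$ from a menu help $a$ the most, and hurt some rejected member of the menu the most.

An *ML rule* is any way of selecting an MLE for each dataset that has one.

**Main Theorem.** *For every continuous link $F$, the following are equivalent.*

1. *$F$ is log-concave.*
2. *For every number of alternatives, some ML rule satisfies monotonicity.*
3. *For seven alternatives, some ML rule satisfies winner monotonicity.*

*If $F$ is strictly increasing wherever $0<F<1$, then seven can be replaced by three, and three is optimal.*

The implication from 1 to 2 (Section 3) is a modest extension of [12] to bounded noise and non-unique MLEs, and 2 plainly implies 3. Our main contribution is that 3 implies 1 (Section 4). General necessity theorems in comparative statics [10] are free to vary the feasible set. We can vary only the data, and we must control every global maximizer of a likelihood that need not be concave or differentiable.

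Section 5 characterizes menu monotonicity for every atomless noise distribution. In particular, it holds for Gaussian noise and for every other log-concave noise density.

## 2 Model

Let $\mathcal X$ be a finite set of alternatives. A *dataset* gives a count $\#\{x\succ y\}\in\mathbb N$ for each ordered pair of distinct alternatives. A *weighted dataset* allows nonnegative real counts; we use these only as a tool. The *comparison graph* has an edge from $x$ to $y$ when $\#\{x\succ y\}>0$.

A *link* is a continuous nondecreasing function $F:\mathbb R\to[0,1]$ with $F(t)+F(-t)=1$ and $\lim_{t\to-\infty}F(t)=0$. We write $G=\log F$, with values in $[-\infty,0]$, and call $F$ *log-concave* if $G$ is concave. The set where $0<F<1$ is an interval $I=(-R,R)$ with $0<R\le\infty$. A *plateau* is an interval of positive length in $I$ on which $F$ is constant. A log-concave link has none, since a concave nondecreasing function that is constant on an interval stays constant afterwards.

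The log-likelihood of $\beta\in\mathbb R^{\mathcal X}$ is
$$\mathcal L(\beta)=\sum_{x\ne y}\#\{x\succ y\}\,G(\beta_x-\beta_y),$$
where terms with zero count are omitted. An MLE is a maximizer of $\mathcal L$. Since $\mathcal L$ is *shift-invariant*, we identify vectors that differ by a constant. In topological statements we fix the utility of a reference alternative at $0$. A *winner* of $\beta$ is an alternative of largest utility.

### 2.1 Existence and Stability of the MLE

Our first lemma lets us pass from weighted datasets to integer ones. Both lemmas of this section are proved in Appendix A.

**Lemma 2.1.** *A weighted dataset with a strongly connected comparison graph has an MLE. Any open set that contains all of its MLEs also contains all MLEs of every sufficiently close weighted dataset with the same support.*

### 2.2 Pinning Utility Differences

The next device builds on the perfect-fit distance of [12]. For $e\in I$, to *pin $\beta_x-\beta_y$ at $e$ with strength $K$* is to add $KF(e)/F(-e)$ comparisons $x\succ y$ and $K$ comparisons $y\succ x$. Their contribution to the log-likelihood is maximal exactly when $F(\beta_x-\beta_y)=F(e)$, in which case we say that $\beta$ *satisfies* the pin. If $F$ has no plateau, this means $\beta_x-\beta_y=e$.

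**Lemma 2.2.** *Take a weighted dataset with log-likelihood $\mathcal L$ and add finitely many pins of strength $K$, so that the resulting comparison graph is strongly connected. Let $Z$ be the set of vectors that satisfy all pins, and suppose that $\mathcal L$ is finite somewhere on $Z$. Then any open set that contains all maximizers of $\mathcal L$ over $Z$ contains all MLEs of the enlarged dataset, for all large $K$.*

## 3 Monotonicity

We state the axiom of [12] for ML rules, so that it applies whether or not the MLE is unique.

**Definition 3.1 (Monotonicity).** *Let $\#$ and $\tilde\#$ be datasets that have MLEs and agree except that $\tilde\#\{a\succ b\}>\#\{a\succ b\}$. Let $\hat\beta$ and $\tilde\beta$ be the MLEs that the rule selects, and let $\Delta=\tilde\beta-\hat\beta$. The rule is monotone if, in all such cases, $\Delta_b\le\Delta_x\le\Delta_a$ for every $x\in\mathcal X$.*

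The *minimum-variance rule* selects the MLE that minimizes
$$Q(\beta)=\sum_{\{x,y\}\subseteq\mathcal X}(\beta_x-\beta_y)^2 .$$

**Theorem 3.2.** *If $F$ is log-concave, then the minimum-variance rule is well defined and monotone.*

All ML rules agree when the MLE is unique, so this contains Theorem 4.2 of [12]. Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum, and call $g$ *supermodular* if
$$g(\beta\vee\gamma)+g(\beta\wedge\gamma)\ge g(\beta)+g(\gamma)\quad\text{for all }\beta,\gamma.$$
The proof, in Appendix B, rests on the supermodularity and shift-invariance of $\mathcal L$, a combination familiar from L-convexity [11]. It recasts the exchange argument of [12] in the lattice form of Topkis [14], which we reuse for menus.

## 4 Winner Monotonicity

Often only the top alternative is acted upon. A much weaker axiom is then of interest.

**Definition 4.1 (Winner monotonicity).** *A rule is winner monotone if, in the situation of Definition 3.1, $a$ is a winner of $\tilde\beta$ whenever it is a winner of $\hat\beta$.*

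**Example 4.2.** Take the Cauchy link $F(t)=\frac12+\frac1\pi\arctan t$ and the dataset
$$\#\{a\succ c\}=N,\quad \#\{c\succ a\}=N+1,\quad \#\{b\succ c\}=1,\quad \#\{a\succ b\}=n .$$
For an MLE, put $s=\hat\beta_c-\hat\beta_a$ and $d=\hat\beta_a-\hat\beta_b$. By Lemma 2.2, as $N\to\infty$ we have $s\to0$ and $F(d)\to n/(n+1)$. Thus $d\to1/\sqrt3$ if $n=2$, and $d\to\sqrt3$ if $n=5$. The first-order condition for $\beta_c$ is
$$N\big(G'(-s)-G'(s)\big)=G'(s)-G'(-d-s).$$
The left side has the sign of $s$. The right side tends to $\frac2\pi-\frac9{4\pi}<0$ if $n=2$, and to $\frac2\pi-\frac3{2\pi}>0$ if $n=5$. So for large $N$, alternative $a$ comes first when it has beaten $b$ twice, but $c$ comes first when $a$ has beaten $b$ five times.

A *reversal* is a pair of datasets as in Definition 3.1, with strongly connected comparison graphs, such that $a$ is the only winner of *every* MLE of $\#$ and a winner of *no* MLE of $\tilde\#$. If a reversal exists, then no ML rule is winner monotone.

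**Theorem 4.3.** *Suppose that $F$ is not log-concave. Then there is a reversal on seven alternatives. If $F$ has no plateau, there is one on three alternatives.*

Here is the idea of the proof, which is in Appendix C. We pin $b$ at a distance $d$ below $a$, and hold $c$ close to $a$ by many comparisons in both directions. A single comparison between $b$ and $c$ then exerts a force on $c$, given by the slope of $G(t)$ or $G(-t)$ near $t=d$. If $G$ is not concave, this force can turn in favor of $c$ as $d$ grows. We balance the comparisons between $a$ and $c$ so that the change lifts $c$ past $a$. Most of the work lies in doing this when the slopes do not exist, when $F$ is very steep at $0$, or when a plateau prevents us from pinning $d$.

A single comparison can do substantial damage.

**Corollary 4.4.** *Suppose that $F$ has no plateau. If $|\mathcal X|=2$, every ML rule is winner monotone. If $|\mathcal X|\ge3$ and $F$ is not log-concave, then for every ML rule there is a dataset in which $a$ is a winner, but one more comparison $a\succ b$ puts $a$ strictly below all other alternatives except $b$.*

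The definition in [12] constrains only datasets with unique MLEs. For smooth links, our converse holds in that form too.

**Proposition 4.5.** *Suppose that $F$ is twice continuously differentiable, has $F'>0$ everywhere, and is not log-concave. Then there is a reversal on three alternatives in which both datasets have unique MLEs.*

Both statements are proved in Appendix D.

## 5 Menu Monotonicity

Now let a respondent see a menu $S\subseteq\mathcal X$ with $|S|\ge2$ and choose the $x\in S$ that maximizes $\beta_x+\zeta(x)$. The noise terms $\zeta(x)$ are i.i.d. with a continuous distribution function $H$. Then $a\in S$ is chosen with probability
$$p_{a,S}(\beta)=\int\prod_{x\in S\setminus\{a\}}H(u+\beta_a-\beta_x)\,dH(u).$$
A dataset gives counts $\#(a,S)$, and $\mathcal L=\sum\#(a,S)\log p_{a,S}$. Menus of size two are pairwise comparisons, whose link $F$ is the distribution function of $\zeta(x)-\zeta(y)$. We form the comparison graph from these menus alone.

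**Definition 5.1 (Menu monotonicity).** *Let two datasets have MLEs and agree except that $\tilde\#(a,S)>\#(a,S)$. Let $\Delta=\tilde\beta-\hat\beta$ be the change in the selected MLE. The rule is menu monotone if, in all such cases,*
$$\min_{y\in S\setminus\{a\}}\Delta_y\le\Delta_x\le\Delta_a\quad\text{for every }x\in\mathcal X .$$

For $|S|=2$ this is Definition 3.1. Winner monotonicity and reversals extend to menus in the same way.

**Theorem 5.2.** *Fix $H$ and $k\ge2$, and allow all menus of size at most $k$. The following are equivalent.*

1. *The function $\log p_{a,S}$ is supermodular whenever $|S|\le k$.*
2. *For every $\mathcal X$, the minimum-variance rule is well defined and menu monotone.*
3. *For every $\mathcal X$, some ML rule is winner monotone.*

The first condition can often be read off from $H$. Following Dümbgen et al. [4], call $H$ *bi-log-concave* if $H$ and $1-H$ are both log-concave. This class contains all distributions with log-concave densities, and some multimodal ones [4]. Call $H$ *light-tailed* if the noise is bounded above, or if
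$$\frac{1-H(t+\varepsilon)}{1-H(t)}\to0\quad\text{as }t\to\infty,\text{ for every }\varepsilon>0 .$$
Every finite mixture of Gaussians is light-tailed.

**Theorem 5.3.** *If $H$ is bi-log-concave, then the conditions of Theorem 5.2 hold for every $k$. Conversely, if $H$ is light-tailed and they hold for every $k$, then $H$ is bi-log-concave.*

The proofs are in Appendices E and F. The inequality behind the first half of Theorem 5.3 is close to a result of Quint [13] on price competition, which gives log-increasing differences between the chosen alternative and one rival. We also need pairs of rivals, so we include a full proof.

Menus impose a strictly stronger requirement than pairs do.

**Example 5.4.** Let the noise have density $4/3$ on $[0,\frac12]$ and $2/3$ on $(\frac12,1]$. Then $\log(1-H)$ has a convex kink at $\frac12$, so winner monotonicity fails for some menu size.

The link, however, is log-concave. Its derivative is continuous, even and piecewise linear, with values $0,\frac49,\frac{10}9$ at $-1,-\frac12,0$. On $[-1,-\frac12]$ we have $F(t)=\frac49(1+t)^2$. On $(-\frac12,0)$ the function $(F')^2-FF''$ starts at $\frac4{81}$ and increases. On $[0,\infty)$ the link is concave. So this model is monotone on pairwise data.

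## 6 Discussion

The log-concavity assumption of [12] cannot be relaxed, even if we ask only that a winner remain a winner. A designer who chooses a heavy-tailed link must give up either maximum likelihood or monotonicity.

Our negative results concern the worst case, and do not say how often reversals occur in real data. Three technical questions also remain open. We do not know the fewest alternatives needed for links with plateaus. We do not know whether Proposition 4.5 holds without smoothness. Finally, for noise that is neither light-tailed nor bi-log-concave, Theorem 5.2 is exact, but we have no equivalent shape condition on $H$.

## A Proofs for Section 2

Every term of a log-likelihood is a continuous map into $[-\infty,0]$ that is finite at $0$. This includes the terms for larger menus, so both proofs apply in the setting of Section 5.

### A.1 Proof of Lemma 2.1

If $\mathcal L(\beta)\ge-C$, then every edge $(x,y)$ of the comparison graph satisfies $F(\beta_x-\beta_y)\ge\exp(-C/\#\{x\succ y\})$. This bounds $\beta_y-\beta_x$ from above, and strong connectivity then bounds all differences. So $\{\beta:\mathcal L(\beta)\ge\mathcal L(0)\}$ is compact, and an MLE exists.

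Let $\#_n\to\#$ have the same support as $\#$, with log-likelihoods $\mathcal L_n$ and MLEs $\beta^n$. The bound above is uniform in $n$, so $(\beta^n)$ is bounded. Passing to the limit in $\mathcal L_n(\beta^n)\ge\mathcal L_n(\gamma)$, for each $\gamma$, shows that every limit point is an MLE of $\#$. The second claim follows. ∎

### A.2 Proof of Lemma 2.2

Up to a constant, the pins contribute $K\Pi(\beta)$, where $\Pi\le0$ and $\Pi$ vanishes exactly on $Z$. Let $K_n\to\infty$ with $K_n\ge1$, and let $\beta^n$ be MLEs for these strengths. For every $\gamma\in Z$ with $\mathcal L(\gamma)$ finite,
$$\mathcal L(\beta^n)+K_n\Pi(\beta^n)\ge\mathcal L(\gamma).$$
Hence $(\mathcal L+\Pi)(\beta^n)\ge\mathcal L(\gamma)$, and $(\beta^n)$ is bounded as in A.1. Both terms on the left are nonpositive, so $\Pi(\beta^n)\to0$ and $\mathcal L(\beta^n)\ge\mathcal L(\gamma)$. Thus every limit point lies in $Z$ and maximizes $\mathcal L$ over $Z$, which proves the lemma. ∎

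## B Proof of Theorem 3.2

**Lemma B.1.** *Let $\mathcal L,g:\mathbb R^{\mathcal X}\to[-\infty,0]$ be continuous, shift-invariant, supermodular and finite at $0$.*

1. *If $\mathcal L$ has a maximizer, then exactly one of its maximizers, up to shifts, minimizes $Q$.*
2. *Suppose that $g$ depends only on the coordinates in a set $S\ni a$ with $|S|\ge2$, and is nonincreasing in each coordinate other than $a$. Let $\hat\beta$ and $\tilde\beta$ be the minimum-variance maximizers of $\mathcal L$ and $\tilde{\mathcal L}=\mathcal L+g$. Then $\Delta=\tilde\beta-\hat\beta$ satisfies $\min_{y\in S\setminus\{a\}}\Delta_y\le\Delta_x\le\Delta_a$ for all $x$.*

*Proof.* From $Q(\beta)=|\mathcal X|\sum_x\beta_x^2-(\sum_x\beta_x)^2$ we obtain
$$Q(\beta)+Q(\gamma)-Q(\beta\vee\gamma)-Q(\beta\wedge\gamma)=2\sum_x(\beta_x-\gamma_x)^+\sum_x(\gamma_x-\beta_x)^+\ge0.\tag{1}$$

For part 1, the maximizers form a closed set and $Q$ is coercive modulo shifts, so the minimum is attained. Suppose that $\beta$ and $\gamma$ both attain it and that $\beta-\gamma$ is not constant. Shift $\gamma$ so that $\beta-\gamma$ has entries of both signs. By supermodularity, $\beta\vee\gamma$ and $\beta\wedge\gamma$ maximize $\mathcal L$. Since (1) is now strict, one of them has a smaller value of $Q$, a contradiction.

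For part 2, first shift so that $\Delta_a=0$. Then $g(\hat\beta\wedge\tilde\beta)\ge g(\tilde\beta)$, and so
$$\mathcal L(\hat\beta\vee\tilde\beta)+\tilde{\mathcal L}(\hat\beta\wedge\tilde\beta)\ge\mathcal L(\hat\beta)+\tilde{\mathcal L}(\tilde\beta).$$
Hence $\hat\beta\vee\tilde\beta$ maximizes $\mathcal L$ and $\hat\beta\wedge\tilde\beta$ maximizes $\tilde{\mathcal L}$. By (1), both have minimum variance. So $\hat\beta\vee\tilde\beta$ is a shift of $\hat\beta$. The two agree at $a$, so they are equal. This gives $\Delta_x\le0=\Delta_a$ for all $x$.

Next shift so that $\min_{y\in S\setminus\{a\}}\Delta_y=0$. By what we just proved, $\Delta_a\ge0$, so $\hat\beta\vee\tilde\beta$ agrees with $\tilde\beta$ on $S$. Therefore
$$\tilde{\mathcal L}(\hat\beta\vee\tilde\beta)+\mathcal L(\hat\beta\wedge\tilde\beta)\ge\tilde{\mathcal L}(\tilde\beta)+\mathcal L(\hat\beta).$$
The same reasoning gives $\hat\beta\vee\tilde\beta=\tilde\beta$, that is, $\Delta\ge0$. ∎

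Now let $G$ be concave. The differences between coordinates $x$ and $y$ at $\beta\vee\gamma$ and at $\beta\wedge\gamma$ lie between $\beta_x-\beta_y$ and $\gamma_x-\gamma_y$, and have the same sum as these two numbers. So $G(\beta_x-\beta_y)$ is supermodular, and hence so is $\mathcal L$. The theorem follows from Lemma B.1 with $S=\{a,b\}$ and $g$ a positive multiple of $G(\beta_a-\beta_b)$. ∎

## C Proof of Theorem 4.3

Throughout, $a$ is the reference alternative, so $\beta_a=0$.

### C.1 Two Tools

**Lemma C.1.** *Take a weighted dataset with log-likelihood $\mathcal L$ and two lists of pins, each meeting the hypotheses of Lemma 2.2. Suppose that the lists agree except that $\beta_a-\beta_b$ is pinned at $d$ in the first and at $d'$ in the second, where $F(d)<F(d')$. Let $Z$ and $Z'$ be the sets of vectors that satisfy them. If $a$ is the only winner of every maximizer of $\mathcal L$ over $Z$, and a winner of no maximizer over $Z'$, then a reversal exists.*

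*Proof.* Being the only winner and being a non-winner are open conditions. By Lemma 2.2, for a large common strength $K$, they hold at all MLEs of the respective pinned datasets. These datasets agree except that the second has a larger count of $a\succ b$. By Lemma 2.1, we may replace the positive counts by nearby rationals while preserving all of these properties. Multiplying both datasets by a common denominator leaves their MLEs unchanged. ∎

For the second tool, suppose that $F$ has no plateau. For $s\in I$, define
$$\psi(s)=G(s)-G(-s),\qquad \rho(s)=-\log\big(4F(s)F(-s)\big)=2\log\cosh\frac{\psi(s)}2 .$$
The function $\psi$ is odd and strictly increasing. The function $\rho$ is even, and positive except at $0$. Both $\rho$ and $\rho/|\psi|$ increase with $|s|$, the latter because $\log\cosh$ is convex and vanishes at $0$. We also have $\rho\le|\psi|$ and $\rho\le\psi^2/4$. In particular,
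$$\rho(s)=o(|\psi(s)|)\quad\text{as }s\to0.\tag{2}$$

For $N>|\lambda|$, a *probe* consists of $N+\lambda$ comparisons $c\succ a$ and $N-\lambda$ comparisons $a\succ c$. Up to a constant, its log-likelihood at $\beta_c=s$ is
$$A(s)=\lambda\psi(s)-N\rho(s),$$
with $A=-\infty$ outside $I$. Note that $A(0)=0$.

**Lemma C.2.** *Suppose that $F$ has no plateau and that $\liminf_{s\downarrow0}\rho(s)/s=0$. Let $B_1,B_2:\mathbb R\to[-\infty,0]$ be continuous and finite at $0$, with*
$$\limsup_{s\to0}\frac{B_1(s)-B_1(0)}s<\liminf_{s\to0}\frac{B_2(s)-B_2(0)}s .$$
*Then there is a probe for which all maximizers of $A+B_1$ are negative and all maximizers of $A+B_2$ are positive.*

*Proof.* Choose $\mu\ne0$, $\varepsilon>0$ and $r\in(0,R)$ such that, for $0<|s|\le r$, the first quotient is at most $\mu-\varepsilon$ and the second is at least $\mu+\varepsilon$. Put
$$\eta=\frac{\rho(r)}{2\psi(r)}\in(0,\tfrac12],\qquad \kappa=\max_{0\le s\le r}\big(\eta\psi(s)-\rho(s)\big).$$
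By (2), $\kappa>0$. Fix $N$ so large that $N\kappa>2|\mu|r$ and $-N\rho(r)/2<\min\{B_1(0),B_2(0)\}$.

*Localizing.* If $|\lambda|\le\eta N$ and $r\le|s|<R$, then $A(s)\le-N\rho(s)/2\le-N\rho(r)/2$. Since $B_i\le0$, all maximizers of $A+B_i$ lie in $(-r,r)$.

*Balancing.* Let $M_+$ and $M_-$ be the maxima of $A(s)+\mu s$ over $[0,r]$ and $[-r,0]$, respectively. They are continuous in $\lambda$. At $\lambda=\eta N$,
$$M_+\ge N\kappa-|\mu|r>|\mu|r\ge M_- .$$
At $\lambda=-\eta N$ the same holds with $M_+$ and $M_-$ exchanged. So we can fix $\lambda\in(-\eta N,\eta N)$ with $M_+=M_-=:M$. Note that $M\ge0$.

We claim that
$$A(s)+\mu s+\varepsilon|s|>M\quad\text{for some }s\in(0,r]\text{ and for some }s\in[-r,0).\tag{3}$$
If $M>0$, both maxima are attained away from $0$, and (3) follows. If $M=0$, then $A(\pm s)\pm\mu s\le0$ gives
$$|\lambda\psi(s)+\mu s|\le N\rho(s)\quad\text{for }|s|\le r.\tag{4}$$
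Here $\lambda\neq0$, since otherwise $\rho(s)/s\ge|\mu|/N$ for $0<s\le r$, contrary to the hypothesis. Now (2) and (4) imply $|\psi(s)|=O(|s|)$, and hence $\rho(s)=O(s^2)$. By (4) again, $A(s)+\mu s\ge-2N\rho(s)$. So the inequality in (3) holds for all small $s\ne0$, which proves the claim.

*Tilting.* The difference $B_1(s)-B_1(0)$ is at most $\mu s$ on $[0,r]$ and at least $\mu s+\varepsilon|s|$ on $[-r,0]$. Thus $A+B_1-B_1(0)$ is at most $M$ on $[0,r]$, and by (3) it exceeds $M$ somewhere on $[-r,0)$. So all its maximizers are negative. The same bounds hold for $B_2$ with the two intervals exchanged, so all maximizers of $A+B_2$ are positive. ∎

### C.2 Links Without Plateaus

Let $\mathcal X=\{a,b,c\}$. The unpinned data consist of a probe and one comparison between $b$ and $c$. The latter contributes $B(\beta_c-\beta_b)$, where $B(t)$ is $G(t)$ or $G(-t)$ according to its direction. We pin $\beta_a-\beta_b$ at $d$ or at $d'$. By Lemma C.1, it suffices to choose $B$, the probe, and $0<d<d'<R$ so that
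$$\begin{aligned}&\text{all maximizers of }A(s)+B(d+s)\text{ are negative, and}\\&\text{all maximizers of }A(s)+B(d'+s)\text{ are positive.}\end{aligned}\tag{5}$$

**Case 1: $\liminf_{s\downarrow0}\rho(s)/s=0$.** We first show that one of the two choices of $B$ is not concave on $(0,R)$. Otherwise, by continuity, $G$ is concave on $(-R,0]$ and on $[0,R)$. Its left derivative at $0$ is then finite. It equals the right derivative, because $F(h)-F(0)=F(0)-F(-h)$. So $G$ is concave on $I$. If $R<\infty$, then $G$ is $-\infty$ to the left of $I$ and constant at its maximum to the right. In either case $G$ is concave on $\mathbb R$, a contradiction.

Fix such a $B$. There are $0<t_1<t_2<t_3<R$ and numbers $\mu_1,\mu_2$ with
$$\frac{B(t_2)-B(t_1)}{t_2-t_1}<\mu_1<\mu_2<\frac{B(t_3)-B(t_2)}{t_3-t_2}.$$
Since $B$ is monotone, $h(t)=B(t)-\mu_1t$ is continuous and of bounded variation on $[t_1,t_2]$. By Banach's indicatrix theorem [1], such a function takes almost every value only finitely often. Choose such a value $v$ with $h(t_2)<v<h(t_1)$. Then $h-v$ starts positive, ends negative, and has finitely many zeros. So it changes sign from positive to negative at some zero $d\in(t_1,t_2)$. This means that
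$$\frac{B(d+s)-B(d)}s<\mu_1\quad\text{for all small }s\ne0 .$$
The same argument, applied to $\mu_2t-B(t)$ on $[t_2,t_3]$, gives $d'\in(t_2,t_3)$ at which the corresponding quotients exceed $\mu_2$. Lemma C.2, with $B_1(s)=B(d+s)$ and $B_2(s)=B(d'+s)$, now gives (5).

**Case 2: $\liminf_{s\downarrow0}\rho(s)/s>0$.** Take $B(t)=G(-t)$, which is nonincreasing. Monotone functions are differentiable almost everywhere, so we can choose $d'\in(0,R)$ at which $B$ is differentiable. Then
$$|B(d'+s)-B(d')|=O(|s|)=O(\rho(s))\quad\text{as }s\to0.\tag{6}$$
Away from $0$, the function $\rho$ is bounded below by a positive number, while $B(d'+s)-B(d')\le-B(d')$. So we can fix $N>0$ with
$$B(d'+s)-N\rho(s)\le B(d')\quad\text{for all }s\in I.$$
For every $\lambda\in(0,N)$, it follows that $A(s)+B(d'+s)\le B(d')$ when $s\le0$. By (2) and (6), $A(s)+B(d'+s)>B(d')$ for small $s>0$. This is the second half of (5).

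For the first half, note that for $s\in(0,R)$,
$$B(-s)-B(0)=\log(2F(s))=\tfrac12\big(\psi(s)-\rho(s)\big).$$
By (2), there is $s_0\in(0,R)$ with $B(-s_0)-N\rho(s_0)>B(0)$. By continuity, there is $d\in(0,d')$ with
$$B(d-s_0)-N\rho(s_0)>B(d).\tag{7}$$
As $\lambda\downarrow0$, the value of $A(s)+B(d+s)$ at $s=-s_0$ tends to the left side of (7). Its supremum over $s\ge0$ is at most
$$B(d)+\sup_{u\ge0}\big(\lambda u-2N\log\cosh(u/2)\big),$$
which tends to $B(d)$. So (5) holds for all small $\lambda>0$.

This gives a reversal on three alternatives. To obtain one on seven, also pin four further alternatives at distance $d$ below $a$.

### C.3 Links With a Plateau

Let $[t_0,t_1]\subset I$ be a maximal plateau. By symmetry, we may assume that $t_1>0$. Call $e\in I$ *exact* if $F$ takes the value $F(e)$ only at $e$. Only countably many values are taken more than once, and $F(t)>F(t_1)$ for $t>t_1$. So exact points accumulate at $t_1$ from the right. Choose exact points $d,d'$, and then exact points $e,e'$, such that
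$$t_1<d<d',\qquad \delta:=d'-d<t_1-t_0,\qquad t_1<e<e'<t_1+\delta .$$

Let $\mathcal X=\{a,b,c,v,w,y,z\}$. The unpinned data consist of $F(e')$ comparisons $c\succ b$ and $1-F(e')$ comparisons $z\succ c$. The pins, which connect all seven alternatives, are as follows.

| Difference | $\beta_a-\beta_b$ | $\beta_a-\beta_y$ | $\beta_a-\beta_z$ | $\beta_c-\beta_y$ | $\beta_c-\beta_v$ | $\beta_w-\beta_v$ |
|---|---|---|---|---|---|---|
| Pinned at | $d$ or $d'$ | $d$ | $d'$ | $t_1$ | $e$ | $d'$ |

The fourth pin lets $\beta_c-\beta_y$ range over $[t_0,t_1]$, and each of the others fixes its difference. So $Z$ and $Z'$ are both parameterized by $t=\beta_c-\beta_z\in[t_0+\delta,t_1+\delta]$. The utilities of $b,y,z$ are negative constants, and
$$\beta_c=t-d',\qquad\beta_v=t-d'-e,\qquad\beta_w=t-e .$$

On $Z$, the difference $\beta_c-\beta_b=t-\delta$ lies in the plateau. So $\mathcal L$ is a constant plus $(1-F(e'))\log(1-F(t))$, and its maximizers are the points $t\in[t_0+\delta,t_1]$. At each of them $\beta_c,\beta_v,\beta_w<0$, so $a$ is the only winner.

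On $Z'$, we have $\beta_c-\beta_b=t$, and
$$\mathcal L=F(e')\log F(t)+(1-F(e'))\log(1-F(t)).$$
The only maximizer is $t=e'$, where $\beta_w=e'-e>0$. Lemma C.1 gives a reversal. ∎

## D Proofs of Corollary 4.4 and Proposition 4.5

### D.1 Proof of Corollary 4.4

In the situation of Definition 3.1, the inequalities $\mathcal L(\hat\beta)\ge\mathcal L(\tilde\beta)$ and $\tilde{\mathcal L}(\tilde\beta)\ge\tilde{\mathcal L}(\hat\beta)$ imply, as in [12], that
$$F(\tilde\beta_a-\tilde\beta_b)\ge F(\hat\beta_a-\hat\beta_b).\tag{8}$$
Without plateaus, $F(t)-\frac12$ has the sign of $t$. This settles the case of two alternatives.

Now take a reversal on $\{a,b,c\}$, and give each further alternative one win and one loss against $c$. The MLEs are then those of the three-alternative data, extended by giving every further alternative the utility of $c$. Pass from $\#$ to $\tilde\#$ one comparison at a time. Each dataset on the way has an MLE by Lemma 2.1. At some step, $a$ stops being a winner under the given rule. By (8), $a$ is still strictly above $b$. So $c$ and all further alternatives are strictly above $a$. ∎

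### D.2 Proof of Proposition 4.5

Take the reversal from C.2, and let $\Omega$ be the set of weighted datasets with its support. This support includes both directions between $a$ and $b$, and both between $a$ and $c$. Call a member of $\Omega$ *regular* if its MLE is unique and the Hessian of $\mathcal L$ in $(\beta_b,\beta_c)$ is negative definite there.

Regular datasets are dense in $\Omega$. Indeed, given a dataset and one of its MLEs $\beta$, pin $\beta_a-\beta_b$ and $\beta_a-\beta_c$ at their current values with an arbitrarily small strength. Then $\beta$ becomes the unique MLE. The old Hessian at $\beta$ is negative semidefinite, and the pins add a negative definite matrix because $F'>0$.

Regular datasets also form an open set. For all datasets near a regular one, $\mathcal L$ is strictly concave on a fixed small ball around its MLE. By Lemma 2.1, this ball contains all of their MLEs.

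Let $\alpha=\tilde\#\{a\succ b\}-\#\{a\succ b\}$. The members of $\Omega$ that are regular both before and after adding $\alpha$ comparisons $a\succ b$ form a dense open set. Choose a rational one so close to $\#$ that, by Lemma 2.1, the reversal persists. Then clear denominators. ∎

## E Proof of Theorem 5.2

Lemma B.1, with $g$ a positive multiple of $\log p_{a,S}$, shows that 1 implies 2. Clearly 2 implies 3. Assume 3, and suppose for a contradiction that $g=\log p_{w,S}$ is not supermodular for some $w\in S$ with $|S|\le k$.

*Regularity of $g$.* By Theorem 4.3, $F$ is log-concave. So it has no plateau, and $G$ is Lipschitz near $0$. Hence $\rho(s)=O(s^2)$, and Lemma C.2 is available. For $0\le t<t'$,
$$F(t')-F(t)\le G(t')-G(t)\le G'(0+)\,(t'-t),$$
so by symmetry $F$ is Lipschitz on $\mathbb R$. A change of $\beta$ affects whether $w$ is chosen only if it flips the contest between $w$ and some other member of $S$. By a union bound, $p_{w,S}$ is Lipschitz too.

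The number $R$ is the length of the convex hull of the support of the noise. Therefore $p_{w,S}$ is positive exactly on
$$D=\{\beta\in\mathbb R^S:\beta_w-\beta_x>-R\text{ for all }x\in S\setminus\{w\}\}.$$
Indeed, outside $D$ some rival beats $w$ almost surely. Inside $D$, $w$ is chosen whenever its noise is high enough in the support and that of all its rivals is low enough, which has positive probability. The set $D$ is open, convex, and closed under $\vee$ and $\wedge$, and $g$ is locally Lipschitz on it.

*A local violation.* Let $\beta,\beta'$ violate supermodularity. Both must lie in $D$, and hence so does the parallelogram with corners $\beta\wedge\beta'$, $\beta$, $\beta'$ and $\beta\vee\beta'$. Approximate the segments from $0$ to $(\beta-\beta')^+$ and from $0$ to $(\beta'-\beta)^+$ by staircases $(u_i)$ and $(v_j)$ that raise one coordinate at a time. Take them so fine that all steps are shorter than $R$ and all points $(\beta\wedge\beta')+u_i+v_j$ lie in $D$.

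The two staircases use disjoint sets of coordinates. The negative number $g(\beta\vee\beta')+g(\beta\wedge\beta')-g(\beta)-g(\beta')$ telescopes into a sum of double differences over the cells of this grid, so one of these is negative. That is, there are $x\ne y$ in $S$, a point $\xi$, and $h,h'\in(0,R)$ such that
$$\phi(\sigma)=g(\xi+\sigma\mathbf e_x)-g(\xi+\sigma\mathbf e_x+h'\mathbf e_y)$$
satisfies $\phi(h)>\phi(0)$, with all arguments in $D$ for $\sigma\in[0,h]$. Here $\mathbf e_x$ and $\mathbf e_y$ are unit vectors.

Both terms of $\phi$ are Lipschitz on $[0,h]$. So at some $\sigma\in(0,h)$, both are differentiable and $\phi'(\sigma)>0$. Put $\gamma=\xi+\sigma\mathbf e_x+h'\mathbf e_y$ and
$$B_1(s)=g(\gamma+s\mathbf e_x),\qquad B_2(s)=g(\gamma-h'\mathbf e_y+s\mathbf e_x).$$
Then $B_1'(0)<B_2'(0)$.

*A reversal.* Choose $d>0$ with $d'=d+h'<R$, and shift $\gamma$ so that all its entries are below $-d$. Take three new alternatives $a,b,c\notin S$. The unpinned data consist of one choice of $w$ from $S$, together with the probe that Lemma C.2 gives for $B_1$ and $B_2$. Pin $\beta_a-\beta_b$ at $d$ or at $d'$. In both cases, also impose
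$$\beta_c-\beta_x=-\gamma_x,\qquad\beta_b-\beta_y=-\gamma_y-d,\qquad\beta_a-\beta_z=-\gamma_z\quad(z\in S\setminus\{x,y\}).$$
Each right side is positive. We impose each equation by a chain of pins through fresh alternatives that descends in equal steps shorter than $R$. The resulting comparison graph is strongly connected.

With $\beta_a=0$, the only free variable is $s=\beta_c$. Up to a constant, $\mathcal L$ equals $A+B_1$ on $Z$ and $A+B_2$ on $Z'$. Every alternative outside $\{a,b,c\}$ lies strictly below one of these three. So $a$ is the only winner of every maximizer over $Z$, while $c$ is above $a$ at every maximizer over $Z'$. Lemma C.1 gives a reversal, contradicting 3. ∎

## F Proof of Theorem 5.3

### F.1 Sufficiency

Let $H$ be bi-log-concave, and write $p=p_{a,S}$. We show that $p(\beta\vee\gamma)\,p(\beta\wedge\gamma)\ge p(\beta)\,p(\gamma)$. We may assume that $\beta_a\ge\gamma_a$. Let $\mu$ and $\nu$ be the laws of $\beta_a+\zeta(a)$ and $\gamma_a+\zeta(a)$, and write $\mu(f)=\int f\,d\mu$. Put
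$$W(u)=\prod_{x\in S\setminus\{a\}}H\big(u-\min\{\beta_x,\gamma_x\}\big).$$
Since $H$ is log-concave, $H(u-h)/H(u)$ is nondecreasing in $u$ for each $h>0$, where $0/0$ is read as $0$. Multiply the corresponding ratios over the rivals $x$ with $\beta_x>\gamma_x$ to get a function $\sigma$, and over those with $\gamma_x>\beta_x$ to get a function $\tau$. Then $\sigma,\tau,W:\mathbb R\to[0,1]$ are nondecreasing, and our claim reads
$$\mu(\sigma\tau W)\,\nu(W)\ge\mu(\sigma W)\,\nu(\tau W).$$

This inequality is linear in $\tau$ and is an equality for constant $\tau$. The measures have no atoms, so by the layer-cake formula it suffices to treat $\tau=\mathbf 1_{(t,\infty)}$. Let the superscripts $+$ and $-$ denote restriction to $(t,\infty)$ and $(-\infty,t]$. After cancelling a common term, we need
$$\mu^+(\sigma W)\,\nu^-(W)\ge\mu^-(\sigma W)\,\nu^+(W).\tag{9}$$

The remaining step is a known property of the hazard rate order (see Capéraà [3]), which we verify directly. Since $1-H$ is log-concave, $\nu((u,\infty))=\kappa(u)\,\mu((u,\infty))$ for a nonincreasing function $\kappa:\mathbb R\to[0,1]$. For $r\ge t$, this gives $\nu((r,\infty))\le\kappa(t)\mu((r,\infty))$. For $r<t$, it gives
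$$\nu((r,t])=\kappa(r)\mu((r,\infty))-\kappa(t)\mu((t,\infty))\ge\kappa(t)\mu((r,t]),$$
and the bound extends to $r=-\infty$ by taking limits. The layer-cake formula for $W$ now yields
$$\nu^+(W)\le\kappa(t)\mu^+(W),\qquad\nu^-(W)\ge\kappa(t)\mu^-(W).$$
Since $\sigma$ is nondecreasing, we also have $\mu^+(\sigma W)\ge\sigma(t)\mu^+(W)$ and $\mu^-(\sigma W)\le\sigma(t)\mu^-(W)$. So the left side of (9) is at least $\sigma(t)\kappa(t)\mu^+(W)\mu^-(W)$, and the right side is at most this quantity. ∎

### F.2 Necessity

Let $H$ be light-tailed, and let $Y_n$ be the maximum of $n$ independent noise terms. There are constants $\theta_n$ with $Y_n-\theta_n\to0$ in probability [7]. Indeed, if the noise is bounded above, take the top of its support. Otherwise choose $\theta_n$ with $1-H(\theta_n)=1/n$. Then $n(1-H(\theta_n+\varepsilon))\to0$ and $n(1-H(\theta_n-\varepsilon))\to\infty$ for every $\varepsilon>0$, as required.

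Consider a menu $\{x_0,\dots,x_n\}$ in which $x_0$ has utility $u$ and all other members have utility $v$. Let $q_n(t)=\Pr(\zeta+t>Y_n)$, where $\zeta$ is an independent noise term. Then $x_0$ is chosen with probability $q_n(u-v)$, and $x_1$ is chosen with probability $(1-q_n(u-v))/n$.

Let $h>0$, and apply condition 1 of Theorem 5.2 to the vectors given by $(u,v)=(t+h,0)$ and $(u,v)=(t,h)$. Their maximum and their minimum both have $u-v=t$. So $f=q_n$ and $f=1-q_n$ both satisfy
$$f(t)^2\ge f(t+h)\,f(t-h).$$
For every $t$, we have $q_n(\theta_n+t)\to1-H(-t)$. Hence $1-H$ and $H$ satisfy the same inequality. They are continuous and monotone, so they are log-concave. ∎
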